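# The Price of a Weak Anchor in Convex Programming for Bilinear and Multilinear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex equations can be solved by a convex program given an *anchor*, a vector positively correlated with the solution. Bahmani's extension to difference of convex (DC) equations needs a much more accurate vector. We ask whether a better DC form removes this requirement. For products of $K$ Gaussian linear forms in dimension $d$ it does, at an exponential price. We give a convex program, without lifting, that recovers the factors exactly from anchors of any small correlation $\rho$ and $d\exp\big((\pi\binom K2+o(1))/\rho\big)$ observations. We prove that no choice of convex losses improves the constant in the exponent. For a sum of two or more bilinear forms, no constant oversampling ratio compensates for weak anchors.

**Keywords:** anchored regression, convex programming, bilinear regression, sharp thresholds.

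## 1 Introduction

Let $a_i^{(k)}$, for $i\le n$ and $k\le K$, be independent standard normal vectors in $\mathbb R^d$, where $K\ge2$ is fixed. For $x=(x^{(1)},\dots,x^{(K)})$ write $A_ix=(\langle a_i^{(k)},x^{(k)}\rangle)_{k\le K}$. We are given these vectors and the responses
$$y_i=F(A_ix_\star),\qquad i=1,\dots,n,$$
and we wish to recover each factor $x_\star^{(k)}$ up to scaling. Unless stated otherwise $F(s)=s_1\cdots s_K$, so $K=2$ is bilinear regression.

Given a decomposition $F=f^+-f^-$ into convex functions, Bahmani [1] estimates $x_\star$ by
$$\operatorname*{argmax}_x\ \langle a_0,x\rangle-\frac1n\sum_{i=1}^n\max\{f^+(A_ix)-y_i,\ f^-(A_ix)\}.\tag{1}$$
An oracle must supply $a_0$ accurately in both direction and length. For convex observations, a positively correlated direction suffices [2]. An equation has infinitely many DC forms, so the stronger requirement might come from the problem or merely from the chosen form. We settle this by optimizing over all convex losses. The table gives the answer for anchors of small correlation $\rho$, with phase retrieval for comparison.

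| Observation and loss | Oversampling ratio $n/d$ |
|---|---|
| $\lvert s_1\rvert$, PhaseMax | asymptotic to $\pi/(\sqrt3\rho)$, by [5] |
| $s_1s_2$, the loss of [1] | every large ratio fails if $\rho\le0.77$ |
| $s_1s_2$, best loss | $\exp((\pi+o(1))/\rho)$ |
| $s_1\cdots s_K$, best loss | $\exp((\pi\binom K2+o(1))/\rho)$ |
| $s_1s_2+s_3s_4$, any loss | no constant ratio suffices |

Throughout,
$$L=\log(n/d),\qquad \gamma_K=\pi\tbinom K2,\qquad s_i=A_ix_\star .$$
For a standard normal $s\in\mathbb R^K$, the symbols $\mathbb P_y,\mathbb E_y$ denote conditioning on $F(s)=y$. The norm $\|\cdot\|$ is Euclidean. Positive constants $c,C$ depend only on $K$. In the proofs, $o(1)$ refers to $L\to\infty$ and is uniform in $d$, the anchors, and the losses.

### 1.1 Statistical and computational assumptions

**Anchors:** We normalize $\|x_\star^{(k)}\|=1$. The anchors are unit vectors $a_0^{(k)}$ with correlations $\rho_k=\langle a_0^{(k)},x_\star^{(k)}\rangle$. Our estimator uses neither the norms of the factors nor the numbers $\rho_k$.

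**Anchored programs:** Our lower bounds concern all programs
$$\operatorname*{argmax}_x\ \sum_{k=1}^K\lambda_k\langle a_0^{(k)},x^{(k)}\rangle-\sum_{i=1}^n\ell_i(A_ix),\tag{2}$$
where the convex losses $\ell_i:\mathbb R^K\to\mathbb R$ depend measurably, but otherwise arbitrarily, on $(y_1,\dots,y_n)$. This includes (1) for every decomposition of $F$, decompositions that vary with the response, and all response-based weighting or trimming. No symmetry, smoothness, or growth condition is imposed.

**Success:** A program (2) *succeeds* if, for some $\lambda\ne0$, some maximizer has the form $x^{(k)}=t_kx_\star^{(k)}$ with $e^{-d}\le|t_k|\le e^d$ for all $k$. Thus $\lambda$ may be tuned with hindsight, and uniqueness is not required.

## 2 The estimator and the main results

For $p\in\mathbb R^K$, $r\ge0$, and $y\neq0$, define
$$\ell(p,r;y)=\max_{g\in[-1,1]^K}\Big\{\langle g,p\rangle+Kr\min_\sigma\Big(|y|\prod_k(1-\sigma_kg_k)\Big)^{1/K}\Big\},\tag{3}$$
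where $\sigma$ ranges over the sign vectors with $\prod_k\sigma_k=\operatorname{sgn}y$. This is a maximum of linear functions of $(p,r)$, and evaluating it is a concave maximization in $K$ variables. Section 4.1 gives a closed form for $K=2$.

Let $m=\lceil de^{\sqrt L}\rceil$. Let $I$ index the $m$ smallest values of $|y_i|$, and let $\tau$ be the next smallest value. Our estimator is the convex program in $Kd+1$ variables
$$(\widehat x,\widehat r)\in\operatorname*{argmin}_{x,\ r\ge0}\ \sum_{i\in I}\ell(A_ix,r;y_i)-Kd\,\tau^{1/K}r\quad\text{subject to }\langle a_0^{(k)},x^{(k)}\rangle=1\text{ for all }k.\tag{4}$$

Here is the intuition. For tiny $y$ the loss resembles $\|p\|_1$. A given linear form is the smallest one in a fraction $1/K$ of the retained samples, and there the truth sits at a kink in that coordinate. Moving orthogonally to $x_\star^{(k)}$ therefore costs about $\sqrt{2/\pi}/K$ per sample and unit length. Shrinking along $x_\star^{(k)}$ saves only $\mathbb E_y|s_k|\approx\sqrt{\pi/2}\,(K-1)/L$. The ratio of saving to cost is $\gamma_K/L$.

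**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $L_0(\varepsilon,K)$ such that, if $L\ge L_0$, the following holds with probability at least $1-e^{-d}$. Simultaneously for all anchors with*
$$\min_k\rho_k\ge(1+\varepsilon)\gamma_K/L,$$
*the unique solution of (4) is $\widehat x^{(k)}=x_\star^{(k)}/\rho_k$, $\widehat r=(\prod_k\rho_k)^{-1/K}$. In particular, $\bigotimes_k(\widehat x^{(k)}/\widehat r)=\bigotimes_kx_\star^{(k)}$.*

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $\rho_0(\varepsilon,K)>0$ with the following property. Let $0<\rho\le\rho_0$ and $d\ge\rho^{-41}$, and fix anchors with $\max_k|\rho_k|\le\rho$. If*
$$n\le d\exp\big((1-\varepsilon)\gamma_K/\rho\big),$$
*then every anchored program succeeds with probability at most $1/d$.*

*Proof.* By adding samples with zero loss, we may take $n$ to be the largest integer allowed. Apply Proposition 1 with the parameters of Lemma 1, both stated below, using $\varepsilon/2$ in the lemma. The conditions on $\nu$ hold because $d\ge L^{40}$, and Lemma 3(i) gives the condition on $\mathcal Y$. ∎

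The two theorems match. For fixed anchors, freeze $r$ at its deterministic optimal value in (4) and introduce Lagrange multipliers $\lambda$. The result is a program (2), and $\lambda\ne0$ because $x=0$ has strictly smaller loss than $\widehat x$ by Lemma 2. Let $\alpha_K(\rho)$ be the infimum of the ratios $n/d$ at which some anchored program, with all correlations equal to $\rho$, succeeds with probability tending to one as $d\to\infty$. Then
$$\lim_{\rho\to0}\ \rho\log\alpha_K(\rho)=\pi\binom K2 .$$
Theorem 2 also shows that uniformly random anchors need at least $\exp(d^{1/41})$ samples. We have not optimized the exponent 41.

The next proposition reduces the lower bound to an inequality for one sample. Put
$$\Theta=\operatorname{diag}\big(\rho_k/\sqrt{1-\rho_k^2}\big),\qquad\theta=\|\Theta\|_{\rm op},\qquad\delta=e^{-3L}.$$
Let $z\in\mathbb R^K$ be standard normal and independent of $s$. A bar, as in $\bar z$, denotes clipping each coordinate to $[-2\sqrt L,2\sqrt L]$.

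**Proposition 1.** *Let $F$ be any measurable function, fix anchors with $\theta\le1$, and let $L\ge C$. Suppose that numbers $\nu,R$ and a set $\mathcal Y$ satisfy*
$$\max\{d^{-1/20},e^{-L/20}\}\le\nu\le\min\{1/L,R\},\qquad\mathbb P(F(s)\notin\mathcal Y)\le\nu^{13}e^{-L},$$
*and that the following hold for every $y\in\mathcal Y$.*

*(A) Each $s_k$ is symmetric under $\mathbb P_y$, and $\mathbb P_y(\langle v,s\rangle\ge2R)\ge\nu$ for every unit vector $v$.*

*(B) For every convex $\phi\ge0$ with $\phi(0)=0$, and $w=\max_{\|q\|_1\le R}\phi(q)/R$, there is $V=V(s,z)$ with $|V|\le w/\nu$ and $\mathbb E_yV\ge0$ such that*
$$\langle g,s-\Theta\bar z\rangle\ge V+\nu(w+\|g\|_1)\quad\text{whenever }g\in\partial\phi(s'),\ \|s'-s\|_1\le\delta .$$

*Then every anchored program succeeds with probability at most $1/d$.*

**Lemma 1.** *Let $F(s)=s_1\cdots s_K$ and $\theta\le(1-\varepsilon)\gamma_K/L$. For $L$ sufficiently large in terms of $\varepsilon$ and $K$, conditions (A) and (B) hold with $\nu=L^{-2}$, $R=L^{-1/8}$, and $\mathcal Y=\{|y|\ge e^{-L-\sqrt L}\}$.*

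### 2.1 Related work

Anchored programs originate in phase retrieval [3, 4] and were extended to convex equations in [2]. Dhifallah, Thrampoulidis, and Lu [5] found the threshold $\rho^2=1-(\pi/\alpha)\cot(\pi/\alpha)$ for real PhaseMax at ratio $\alpha$. For bilinear observations, the closest works are [1] and its low-rank extension by Bahmani and Lee [6]. Both assume an accurate approximation of the factors. BranchHull [7] needs no anchor but requires the signs of the linear forms. Theorem 1 needs neither signs nor an accurate approximation.

Our lower bounds describe what the convex program can do with a given anchor. They are not computational hardness results: for $K=2$, a separate spectral step computes an accurate anchor from $O(d\log d)$ samples [1]. They show that redesigning the loss cannot cheaply replace that step.

Ahmadi and Hall [8] optimize DC decompositions to speed up local algorithms. At $r=0$, program (4) becomes the linearly constrained $\ell_1$ minimization used to find sparse vectors in subspaces [9, 10]. Retaining the smallest responses is familiar from the null vector method [11]. Barriers for whole classes of convex estimators are known in linear models, for penalties [12] and for losses [13]. The latter also proceeds through the optimality conditions at the truth. Lemma 4 is a variant of the Kashin–Garnaev–Gluskin estimate [14], derived from Gordon's theorem [15].

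## 3 Main proofs

We use three standard facts. First, let $a_1,\dots,a_N$ be independent standard normal vectors of dimension at most $d$, and fix $b\in\mathbb R^N$. Symmetrization, contraction, and Gaussian concentration [16] show that, with probability at least $1-Ce^{-Ld}$, every unit vector $h$ satisfies
$$\begin{gathered}\Big|\sum_ib_i\langle a_i,h\rangle\Big|+\Big|\sum_ib_i\big(|\langle a_i,h\rangle|-\sqrt{2/\pi}\big)\Big|\le C\|b\|\sqrt{Ld},\\ \sum_i\langle a_i,h\rangle^2\le C(N+Ld).\end{gathered}\tag{5}$$

Second, for every convex $\phi$ and $t>0$ there is a unit vector $v$ such that
$$\langle v,p\rangle\ge t\ \Longrightarrow\ \phi(p)\ge\max_{\|q\|_1\le t}\phi(q).\tag{6}$$
Take the direction of a subgradient at a maximizer, or any direction if that subgradient is zero.

Third, in the setting of (B), put $D=\langle g,s'\rangle$. The subgradient inequality gives
$$D\ge\phi(s')\ge0,\qquad\langle g,q\rangle\le\phi(q)+D\ \text{ for all }q,\qquad\|g\|_\infty\le w+D/R.\tag{7}$$

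### 3.1 Proof of Theorem 1

By Lemma 3(i) and Chernoff's bound, $e^{-L}\le\tau\le e^{-L+\sqrt L}$ with probability at least $1-2e^{-cm}$. Given $I$ and $\tau$, the vectors $s_i$, $i\in I$, are independent copies of $s$ conditioned on $|F(s)|<\tau$. Define
$$T_k=\Big\{i\in I:|s_{ik}|\le e^{-4\sqrt L}\min_{j\ne k}|s_{ij}|\Big\},\qquad T=\bigcup_kT_k .$$
Lemma 3 and Hoeffding's inequality for sub-Gaussian variables give, except with probability $C\exp(-cm/L^{2K})$,
$$|T_k|=\Big(\frac1K+o(1)\Big)m,\qquad\sum_{i\in I}|s_{ik}|\le(1+o(1))\sqrt{\frac\pi2}\,\frac{(K-1)m}L,\tag{8}$$
$$\#\{i\in I:\min_k|s_{ik}|\ge\tau^{1/K}/e\}\ge cm/L^{K-1}.\tag{9}$$
For (9), note that all $|s_k|$ lie in $[\tau^{1/K}/e,\tau^{1/K})$ with unconditional probability at least $c\tau$.

Condition on all the $s_i$, and put $\sigma_{ik}=\operatorname{sgn}s_{ik}$. We apply (5) to the components of $a_i^{(k)}$, $i\in I$, orthogonal to $x_\star^{(k)}$, with weights $\mathbb 1(i\in T_k)$ and $\sigma_{ik}\mathbb 1(i\notin T_k)$. All these events hold together with probability at least $1-e^{-d}$, and none involves the anchors.

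Let $r_\star=(\prod_k\rho_k)^{-1/K}$, $p_{ik}=s_{ik}/\rho_k$, and $\kappa=d\tau^{1/K}r_\star$. Both $1/\rho_k$ and $r_\star$ lie in $[1,L]$. Every feasible point can be written as
$$x^{(k)}=(1+\eta_k)x_\star^{(k)}/\rho_k+h^{(k)},\qquad h^{(k)}\perp x_\star^{(k)},\qquad r=(1+\beta)r_\star,$$
and the constraints force $|\eta_k|\le\|h^{(k)}\|$. Set
$$Z_{ik}=\langle a_i^{(k)},h^{(k)}\rangle,\quad W_i=\sum_k\frac{Z_{ik}}{p_{ik}},\quad\beta'=K\beta-\sum_k\eta_k,\quad H=\sum_k\|h^{(k)}\|.$$
Let $\mu_i$ be the harmonic mean of the two smallest $|p_{ik}|$, so that $\min_k|p_{ik}|\le\mu_i\le2\min_k|p_{ik}|$. By Lemma 2, the objective exceeds its value at the claimed solution by
$$\Delta\ge\sum_{i\in I}\sum_k\big(\eta_k|p_{ik}|+\sigma_{ik}Z_{ik}\big)+\sum_{i\in I}\mu_i(\beta'-W_i)_+-\kappa\beta'-\kappa\sum_k\eta_k.\tag{10}$$

We first remove $\beta'$. For $i\in T$ we have $\min_k|s_{ik}|\le\tau^{1/K}e^{-2\sqrt L}$. Hence
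$$\sum_{i\in T}\mu_i\le2Lme^{-2\sqrt L}\tau^{1/K}\le\kappa/2 .$$
The indices counted in (9) lie outside $T$, so $\sum_{I\setminus T}\mu_i\ge2\kappa$. Treating the two signs of $\beta'$ separately gives
$$\sum_{i\in I}\mu_i(\beta'-W_i)_+-\kappa\beta'\ge\frac\kappa2|\beta'|+\sum_{i\in T}\mu_i(-W_i)_+-\sum_{i\in I\setminus T}\mu_i|W_i|.$$
The last sum is $o(m)H$ by Cauchy–Schwarz and (5), since $\mu_i|W_i|\le2\sum_k|Z_{ik}|$ and $|I\setminus T|=o(m)$. Also $\kappa=o(m)$.

For $i\in T_k$ we have $\mu_i/|p_{ik}|=2-o(1)$, and $\mu_i/|p_{ij}|=o(1)$ for $j\neq k$. Since $u+2(-u)_+=|u|$,
$$\sigma_{ik}Z_{ik}+\mu_i(-W_i)_+\ge|Z_{ik}|-o(1)\sum_j|Z_{ij}|.$$
By (5) and (8),
$$\sum_{i\in T_k}|Z_{ik}|\ge\Big(\frac{\sqrt{2/\pi}}K-o(1)\Big)m\|h^{(k)}\|,\qquad\Big|\sum_{i\in I\setminus T_k}\sigma_{ik}Z_{ik}\Big|\le o(m)\|h^{(k)}\|.$$
Substituting in (10), and bounding its first term by (8), yields
$$\Delta\ge\frac\kappa2|\beta'|+\frac{m\sqrt{2/\pi}}K\sum_k\Big(1-\frac{\gamma_K}{\rho_kL}-o(1)\Big)\|h^{(k)}\|.$$
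Each coefficient is positive for large $L$. Thus $\Delta>0$ unless $h=0$ and $\beta'=0$, in which case $\eta=0$ and $\beta=0$. ∎

### 3.2 Proof of Proposition 1

Write $a_0^{(k)}=\rho_kx_\star^{(k)}+\sqrt{1-\rho_k^2}\,u^{(k)}$ with a unit vector $u^{(k)}\perp x_\star^{(k)}$. Put $z_{ik}=\langle a_i^{(k)},u^{(k)}\rangle$, and collect the remaining coordinates of the $a_i^{(k)}$ in a $(d-2)\times n$ matrix $B_k$. The arrays $(s_i)$, $(z_i)$, and $B_1,\dots,B_K$ are independent and standard normal.

Let $M=d^{1/20}$, so that $L\le1/\nu\le M$. Define $S_0=\{i:y_i\notin\mathcal Y\}$ and
$$X_i=(1+\|s_i-\Theta z_i\|^2)\mathbb 1(i\in S_0)+\|z_i-\bar z_i\|^2 .$$
Splitting according to whether a coordinate of $(s_i,z_i)$ exceeds $2\sqrt L$ in magnitude gives
$$\mathbb E(X_i+X_i^2)\le CL^2(\nu^{13}e^{-L}+e^{-2L})\le\nu^{10}e^{-L}.$$
By Chebyshev's inequality and Gaussian tails, the event
$$\mathcal G=\Big\{\sum_iX_i\le\nu^4d,\ \ \max_i(\|s_i\|_1+\|z_i\|_1)\le M\Big\}$$
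has probability $1-o(1/d)$.

**Fixing the scaling.** There is a set of at most $(CdM/\delta)^K\le e^{CM}$ vectors $t'$ such that each admissible $t$ satisfies $\max_k|t_k/t'_k-1|\le\delta/M$ for one of them. Fix $t'$ and replace $\ell_i(p)$ by $\ell_i(t_1'p_1,\dots,t_K'p_K)$. On $\mathcal G$, success with a corresponding $t$ gives, through the Karush–Kuhn–Tucker conditions,
$$g_i\in\partial\ell_i(s_i'),\qquad\|s_i'-s_i\|_1\le\delta,\qquad\sum_ig_{ik}a_i^{(k)}=t_k'\lambda_ka_0^{(k)} .$$
Therefore the matrix $g=(g_{ik})$ satisfies
$$g\ne0,\qquad B_kg_{\cdot k}=0\ \text{ for all }k,\qquad\sum_i\langle g_i,s_i-\Theta z_i\rangle=0.\tag{11}$$
It suffices to bound by $Ce^{-cM^2}$ the probability that $\mathcal G$ holds and such subgradients exist.

**Conditioning on the responses.** Fix responses with $|S_0|\le\nu^4d$. This fixes the losses, which we normalize by $\ell_i(0)=0$. Choose $b_i\in\partial\ell_i(0)$. For $i\notin S_0$, let $w_i,V_i$ be given by (B) for $\phi_i=\ell_i-\langle b_i,\cdot\rangle$. Put $\omega_i=\max_{\|q\|_1\le R}\ell_i(q)/R$, so that $\|b_i\|_\infty\le\omega_i$ and $w_i\le2\omega_i$.

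Let $S_1$ consist of the $\lceil\sqrt d\rceil$ indices outside $S_0$ with the largest $\omega_i$. Set $\omega=\min_{S_1}\omega_i$, $S=S_0\cup S_1$, and
$$Q_w^2=\sum_{i\notin S}w_i^2,\qquad Q_b^2=\sum_{i\notin S}\|b_i\|^2 .$$
Outside an event of conditional probability $Ce^{-cM^2}$, the following hold on $\mathcal G$.

1. Every $h\in\ker B_k$ satisfies $\|h\|\le8\sqrt{L/d}\sum_{i\notin S}|h_i-b_{ik}|$. This is Lemma 4.
2. Some $i\in S_1$ has $\ell_i(s')\ge R\omega$ whenever $\|s'-s_i\|_1\le\delta$. By (6) and (A), the failure probability is at most $(1-\nu)^{\sqrt d}$.
3. $\sum_{i\notin S}V_i\ge-M^2Q_w$, by Hoeffding's inequality.
4. $\sum_{i\notin S}\langle b_i,s_i-\Theta\bar z_i\rangle\ge-CM^2Q_b$. For each coordinate the summands are independent and symmetric, so Hoeffding's inequality applies given their magnitudes.

**The contradiction.** Suppose that (11) holds, and let $G=\sum_{i\notin S}(w_i+\|g_i-b_i\|_1)$. Property 1 gives $\|g\|_{\rm F}\le8\sqrt{L/d}\,G$, so $G>0$. The index in property 2 satisfies $R\omega\le\langle g_i,s_i'\rangle\le2M\|g\|_{\rm F}$. Hence $\omega\le Cd^{-3/8}G$.

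Next, $Q_w^2\le2\omega G$, and writing $b_i=g_i-(g_i-b_i)$ gives $Q_b^2\le Q_b\|g\|_{\rm F}+\omega G$. Thus $Q_w+Q_b\le Cd^{-3/16}G$. On $\mathcal G$ we also have
$$\sum_{i\in S}\|s_i-\Theta z_i\|^2+\sum_{i\notin S}\|z_i-\bar z_i\|^2\le\nu^4d+\lceil\sqrt d\rceil M^2\le2\nu^4d .$$
Now use (11), Cauchy–Schwarz, condition (B), and properties 3 and 4:
$$\begin{aligned}0&\ge\sum_{i\notin S}\langle g_i-b_i,s_i-\Theta\bar z_i\rangle+\sum_{i\notin S}\langle b_i,s_i-\Theta\bar z_i\rangle-\|g\|_{\rm F}\sqrt{2\nu^4d}\\&\ge\big(\nu-Cd^{-7/80}-C\nu^{3/2}\big)G .\end{aligned}$$
The last expression is positive for large $L$, because $d^{-1/20}\le\nu\le1/L$. ∎

### 3.3 Proof of Lemma 1

Condition (A) follows from Lemma 3(iv). For (B), put $\Lambda=\log(1/|y|)\le L+\sqrt L$ and
$$w_k^\pm=\phi(\pm Re_k)/R,\qquad\Sigma=\sum_k(w_k^++w_k^-).$$
Then $w=\max_{k,\pm}w_k^\pm\le\Sigma$. Let $\widehat g$ be the projection of $g$ onto the box $\prod_k[-w_k^-,w_k^+]$. By (7), $\|g-\widehat g\|_\infty\le D/R$. Since $\|\Theta\bar z\|_1\le C/\sqrt L$, we obtain
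$$\langle g,s-\Theta\bar z\rangle-\nu(w+\|g\|_1)\ge(1-R)\phi(s')-\langle\widehat g,\Theta\bar z\rangle-Cw/L^2 .$$

We shall construct $V_1(s)\le\phi(s')$ with $|V_1|\le Lw$, and intervals $\mathcal I_k(s)\subseteq[-w_k^-,w_k^+]$ that contain every possible $\widehat g_k$. Then
$$V=(1-R)V_1-\sum_k\max_{u\in\mathcal I_k(s)}u\,\Theta_{kk}\bar z_k-Cw/L^2$$
satisfies the required pointwise bounds, and
$$\mathbb E_yV\ge(1-R)\mathbb E_yV_1-\frac\theta{\sqrt{2\pi}}\sum_k\mathbb E_y|\mathcal I_k|-\frac{Cw}{L^2}.\tag{12}$$

If $\Lambda\le\sqrt L$, take the full intervals and $V_1=Rw\,\mathbb 1(\langle v,s\rangle\ge2R)$, with $v$ from (6) at $t=R$. Lemma 3(iv) gives $\mathbb E_yV_1\ge cwL^{-5/8}$, while the negative terms in (12) are $O(w/L)$. We may therefore assume $\Lambda>\sqrt L$.

**A lower bound for the loss.** Consider the disjoint events
$$\mathcal E_k=\Big\{2R\le|s_k|\le1/R,\ \sum_{j\ne k}|s_j|\le R^2\Big\}.\tag{13}$$
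On $\mathcal E_k$, let $\sigma=\operatorname{sgn}s_k$ and $t=R/|s_k'|\le2/3$, and let $s'_{-k}$ be $s'$ with coordinate $k$ set to zero. Then
$$\sigma Re_k=ts'+(1-t)q,\qquad q=-\frac t{1-t}s'_{-k}.$$
Since $\|q\|_1\le R$, we have $\phi(q)\le w\|q\|_1$. Convexity now gives
$$\phi(s')\ge w_k^\sigma|s_k'|-w\|s'_{-k}\|_1\ge(w_k^\sigma-Rw)|s_k| .$$
Let $V_1$ equal the last expression on $\mathcal E_k$, and zero outside these events. By Lemma 3(iii),
$$\mathbb E_yV_1\ge(1-o(1))\frac\Sigma2\sqrt{\frac\pi2}\,\frac{K-1}\Lambda.\tag{14}$$

**Only the smallest coordinate has a substantial kink.** By Lemma 3(ii), the disjoint events
$$\mathcal F_j=\Big\{\|s\|_1\le R/8,\ |s_j|\le R\min_{k\ne j}|s_k|\Big\}$$
each have probability $1/K-o(1)$. Outside $\bigcup_{j\ne k}\mathcal F_j$, take $\mathcal I_k=[-w_k^-,w_k^+]$.

On $\mathcal F_j$ with $j\ne k$, let $\psi(u)$ be the value of $\phi$ at $s$ with coordinate $j$ replaced by $0$ and coordinate $k$ replaced by $u$. This convex function depends only on the other $K-2$ coordinates. On the $\ell_1$ ball of radius $R/2$, all subgradients of $\phi$ have sup norm at most $2w$. Moreover $|s_k|\ge|y|\ge e^{-2L}$, so $|s_j|+\delta\le2R|s_k|$. The subgradient inequality at $s'$ therefore implies
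$$\psi(u)\ge\psi(s_k)+g_k(u-s_k)-8Rw|s_k| .$$
Taking $u=s_k/2$ and $u=3s_k/2$ confines $g_k$ to an interval of length
$$|\psi'(3s_k/2)-\psi'(s_k/2)|+32Rw,$$
where $\psi'$ is the right derivative. Let $\mathcal I_k$ be its projection onto $[-w_k^-,w_k^+]$.

Since $\psi'$ is monotone and bounded by $2w$ on $[-R/4,R/4]$,
$$\int_0^{R/8}|\psi'(\pm3u/2)-\psi'(\pm u/2)|\,\frac{du}u\le4w\log3 .$$
Given the signs, the vector $(\log|s_l|)_{l\ne j}$ has density at most $C\Lambda^{1-K}$, and on $\mathcal F_j$ its coordinates lie in $[-\Lambda,0]$. Integrating coordinate $k$ first shows that the difference of derivatives contributes at most $Cw/\Lambda$ to $\mathbb E_y|\mathcal I_k|$. Hence
$$\mathbb E_y|\mathcal I_k|\le(w_k^++w_k^-)/K+o(1)w .$$
Together with (12) and (14), this gives
$$\mathbb E_yV\ge\frac\Sigma{K\sqrt{2\pi}}\Big((1-o(1))\frac{\gamma_K}\Lambda-(1+o(1))\theta\Big)-\frac{C\Sigma}{L^2}\ge0.\qquad∎$$

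## 4 Application to bilinear regression and blind demixing

### 4.1 Bilinear regression

For $K=2$ and $y>0$, substitute $g_\pm=(g_1\pm g_2)/2$ in (3). The constraint becomes $|g_+|+|g_-|\le1$, and the smaller of the two products is $(1-|g_+|)^2-g_-^2$. Maximizing over $g_-$ and then $g_+$ gives
$$\ell(p,r;y)=\max\Big\{|p_1+p_2|,\ \sqrt{(p_1-p_2)^2+4r^2y}\Big\}.$$
For $y<0$, replace $(p_2,y)$ by $(-p_2,-y)$. Thus (4) is a second-order cone program. It rests on the DC form $|p_1+p_2|=\sqrt{(p_1-p_2)^2+4y}$ of the equation $p_1p_2=y$. The form used in [1], with $f^\pm(p)=(p_1\pm p_2)^2/4$, is its square. Taking the square root removes the following barrier.

**Proposition 2.** *Let $n\ge Cd$. With probability at least $1-e^{-d}$, the estimator (1) with $f^\pm(p)=(p_1\pm p_2)^2/4$ has no maximizer $(tx_\star^{(1)},t^{-1}x_\star^{(2)})$ for any $a_0$ whose two blocks have correlations $|\rho_1|,|\rho_2|\le0.77$.*

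*Proof.* Up to a constant, the loss is $(p_1^2+p_2^2)/4+|p_1p_2-y|/2$. By symmetry assume $|t|\ge1$. Stationarity in the first block says that a multiple of $a_0^{(1)}$ equals
$$\frac1n\sum_is_{i1}a_i^{(1)}+\frac1{t^2n}\sum_i\xi_is_{i2}a_i^{(1)},\qquad|\xi_i|\le1 .$$
By (5) and scalar concentration, the first term is within $o(1)$ of $x_\star^{(1)}$. The second has norm at most
$$\sup_{\|h\|=1}\frac1n\sum_i|s_{i2}||\langle a_i^{(1)},h\rangle|\le\frac2\pi+o(1).$$
Hence $|\rho_1|\ge\sqrt{1-4/\pi^2}-o(1)>0.77$. ∎

### 4.2 Blind demixing

Small products are useful because they usually have all their factors small. A sum of products can be small through cancellation, and the advantage disappears.

**Theorem 3.** *Let $K=2N\ge4$ and $F(s)=\sum_{l=1}^Ns_{2l-1}s_{2l}$. There are $c,\rho_0>0$ such that, for each $\rho\in(0,\rho_0]$ and all sufficiently large $d$, the following holds. For fixed anchors with $\max_k|\rho_k|\le\rho$ and $n\le d^{1+c/\rho^2}$, every anchored program succeeds with probability at most $1/d$.*

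*Proof.* We verify Proposition 1 with $\mathcal Y=\mathbb R$. By Lemma 5, there is $c_1\in(0,1)$ with $\mathbb P_y(\langle v,s\rangle\ge t+\delta)\ge c_1e^{-8t^2}$ for all $t\ge0$. Set
$$C_1=2^K/c_1,\qquad\kappa=12C_1\rho,\qquad R=2K\kappa\sqrt L,\qquad\nu=e^{-33R^2}.$$
Thus $\nu=e^{-C_2\rho^2L}$ for a constant $C_2$. Take $c=1/(20C_2)$ and, by adding zero losses, $n=\lfloor d^{1+c/\rho^2}\rfloor$. For small $\rho_0$ and large $d$, the conditions on $\nu$ and condition (A) hold.

For (B), let $\Phi(t)=\max_{\|q\|_1\le t}\phi(q)$, which is convex and nondecreasing with $\Phi(0)=0$. Define
$$Y=\min\Big\{\Phi(R),\ \min_{\|s'-s\|_1\le\delta}\phi(s')\Big\}.$$
By (6), $\mathbb P_y(Y\ge\Phi(t))\ge c_1e^{-8t^2}$ for $t\le R$. Also $\kappa\|\bar z\|_1\le R$, and $\mathbb P(\kappa\|\bar z\|_1\ge t)\le2^Ke^{-8t^2}$ once $\kappa^2\le1/(16K)$. Convexity and a comparison of these tails give
$$\mathbb E\,\Phi(4\rho\|\bar z\|_1)\le\frac1{3C_1}\mathbb E\,\Phi(\kappa\|\bar z\|_1)\le\frac13\mathbb E_yY .$$
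Since $\theta\le2\rho$, applying (7) with $q=2\Theta\bar z$ proves the pointwise inequality in (B) with
$$V=\tfrac13Y-\tfrac12\Phi(4\rho\|\bar z\|_1)-(K+2)\nu w .$$
Finally, $|V|\le(R+1)w\le w/\nu$ and $\mathbb E_yV\ge\big(c_1Re^{-8R^2}/6-(K+2)\nu\big)w\ge0$. ∎

## Appendix A: Technical lemmas

### A.1 Lemmas used in Section 3

**Lemma 2.** *Let $r>0$ and $\prod_kp_k=r^Ky\ne0$, and let $\mu$ be the harmonic mean of the two smallest $|p_k|$. Then $\ell(p,r;y)=\|p\|_1$, and for all $q\in\mathbb R^K$ and $\beta\ge-1$,*
$$\ell(p+q,(1+\beta)r;y)\ge\|p\|_1+\langle\operatorname{sgn}p,q\rangle+\mu\Big(K\beta-\sum_k\frac{q_k}{p_k}\Big)_+ .$$
*Moreover, $\ell(0,r;y)<\|p\|_1$ unless all $|p_k|$ are equal.*

*Proof.* Let $\sigma=\operatorname{sgn}p$. By the AM–GM inequality, the second term in (3) is at most $\sum_k|p_k|(1-\sigma_kg_k)$. Hence $\ell(p,r;y)\le\|p\|_1$.

For $t\in\{0,\mu\}$, take $g_k=\sigma_k(1-t/|p_k|)\in[-1,1]$. For $j\ne k$ we have $\sigma_jg_j+\sigma_kg_k\ge0$, so flipping these two signs cannot decrease the product in (3). Every admissible sign vector differs from $\sigma$ in an even number of places. The minimum is therefore attained at $\sigma$ and equals $t/r$. These two choices of $g$ give the stated inequality, and hence also the equality.

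Finally, AM–GM followed by averaging over the admissible signs gives $\ell(0,r;y)\le Kr|y|^{1/K}=K\prod_k|p_k|^{1/K}$, which proves the last claim. ∎

**Lemma 3.** *Let $F(s)=s_1\cdots s_K$ and $\Lambda=\log(1/|y|)$.*

*(i) $\mathbb P(|F(s)|\le t)\asymp t\log^{K-1}(1/t)$ for $t\le1/2$.*

*(ii) As $\Lambda\to\infty$, the law of $(-\log|s_k|/\Lambda)_k$ under $\mathbb P_y$ converges in total variation to the uniform law on the simplex. For $\Lambda\ge1$, any $K-1$ of the $\log|s_k|$ have joint density at most $C\Lambda^{1-K}$.*

*(iii) As $\Lambda\to\infty$, $\mathbb E_y|s_k|\sim\sqrt{\pi/2}\,(K-1)/\Lambda$. The same holds for $\mathbb E_y(|s_k|\mathbb 1_{\mathcal E_k})$, with $\mathcal E_k$ as in (13), if $R\to0$ and $\log(1/R)=o(\Lambda)$. For $\Lambda\ge0$, $\mathbb E_ye^{s_k^2/4}\le C$.*

*(iv) Each $s_k$ is symmetric under $\mathbb P_y$, and $\mathbb P_y(\langle v,s\rangle\ge1/(2\sqrt K))\ge c/(1+\Lambda_+)$ for every unit $v$.*

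*Proof.* Under $\mathbb P_y$, the signs are uniform among the admissible patterns and independent of the magnitudes. The variables $u_k=\log|s_k|$ have density $\prod_k\exp(-e^{2u_k}/2)/J_K(\Lambda)$ on $\{\sum_ku_k=-\Lambda\}$, with respect to any $K-1$ coordinates. To compute the normalizer, let $\zeta_k$ be independent with $\mathbb P(\zeta_k>u)=\exp(-e^{2u}/2)$. Fubini's theorem gives
$$J_K(\Lambda)=\frac{\mathbb E(\Lambda+\zeta_1+\dots+\zeta_K)_+^{K-1}}{(K-1)!},$$
where for $K=1$ the power is read as an indicator. Thus $J_K$ is nondecreasing, $J_K(\Lambda)\asymp(1+\Lambda)^{K-1}$ for $\Lambda\ge0$, and $J_K(\Lambda)\sim\Lambda^{K-1}/(K-1)!$.

The density of $|F(s)|$ at $e^{-\Lambda}$ is $(2/\pi)^{K/2}J_K(\Lambda)$, which gives (i). Scheffé's lemma gives (ii). Under $\mathbb P_y$, the density of $|s_k|$ at $x$ is
$$\frac{e^{-x^2/2}J_{K-1}(\Lambda+\log x)}{xJ_K(\Lambda)}.\tag{15}$$
Dominated convergence and the bounds on $J_K$ give the first and last claims of (iii). Given $|s_k|=x\in[2R,1/R]$, the other magnitudes follow the $(K-1)$-factor law with parameter $\Lambda+\log x$. By (ii), or directly if $K=2$, their sum is at most $R^2$ with probability tending to one. This proves the second claim.

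For (iv) with $K\ge3$, choose $k$ with $|v_k|\ge K^{-1/2}$. The signs are pairwise independent, so the average of $\langle v,s\rangle$ over the patterns with $v_ks_k>0$ is $|v_ks_k|$. The required probability is thus at least $2^{1-K}\mathbb P_y(|s_k|\ge1)$. If $|y|\ge1$, then $\mathbb P_y(|s_k|\ge1)\ge1/K$ by exchangeability. Otherwise, (15) bounds it below by $c/(1+\Lambda)$. The case $K=2$ is contained in Lemma 5. ∎

**Lemma 4.** *Let $B$ be a $(d-2)\times n$ standard normal matrix, with $d,L\ge C$. Fix $b\in\mathbb R^n$ and $S$ with $|S|\le d/100$. With probability at least $1-e^{-cd}$, every $h\in\ker B$ satisfies $\|h\|\le8\sqrt{L/d}\,\|(h-b)_{S^c}\|_1$.*

*Proof.* Let $\kappa=\sqrt{d/L}/8$. If $h$ violates the bound, then $h/\|h\|$ belongs to
$$\mathcal T=\{u:\|u\|=1,\ \|(u-tb)_{S^c}\|_1\le\kappa\text{ for some }t\in\mathbb R\}.$$
For such $u,t$ we have $\|tb_{S^c}\|\le1+\kappa$. For standard normal $\xi\in\mathbb R^n$,
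$$\langle\xi,u\rangle\le\|\xi_S\|+\|\xi-\bar\xi\|+2\sqrt L\,\kappa+(1+\kappa)\frac{|\langle\bar\xi_{S^c},b_{S^c}\rangle|}{\|b_{S^c}\|},$$
with the last term omitted if $b_{S^c}=0$. Since $\mathbb E\|\xi-\bar\xi\|^2\le Cde^{-L}$, the width $W=\mathbb E\sup_{u\in\mathcal T}\langle\xi,u\rangle$ is at most $\sqrt d/2$. Gordon's theorem [15] states that $\inf_{u\in\mathcal T}\|Bu\|\ge\sqrt{d-3}-W-\eta$ with probability at least $1-e^{-\eta^2/2}$. Take $\eta=\sqrt d/4$. ∎

### A.2 A lemma used in Section 4

**Lemma 5.** *Let $F(s)=\sum_{l=1}^Ns_{2l-1}s_{2l}$, $y\ne0$, and $\|v\|=1$. If $N\ge2$, then $\mathbb P_y(\langle v,s\rangle\ge t)\ge ce^{-4t^2}$ for all $t\ge0$. If $N=1$, then $\mathbb P_y(\langle v,s\rangle\ge1/2)\ge c/(1+\log_+(1/|y|))$.*

*Proof.* After an orthogonal change of variables, $s=(p,p')\in\mathbb R^N\times\mathbb R^N$ and $F=(\|p\|^2-\|p'\|^2)/2$. Given $y$, the two directions are uniform and independent of each other and of the norms. The variable $U=\min\{\|p\|,\|p'\|\}$ has density proportional to
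$$x^{N-1}(x^2+2|y|)^{N/2-1}e^{-x^2}.$$
With probability at least $c$, both directions are within $60^\circ$ of the corresponding parts of $v$, and then $\langle v,s\rangle\ge U/2$. For $N\ge2$, the ratio of the density to $2xe^{-x^2}$ is nondecreasing, so $\mathbb P_y(U\ge2t)\ge e^{-4t^2}$. For $N=1$, direct integration gives $\mathbb P_y(U\ge1)\ge c/(1+\log_+(1/|y|))$. ∎
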